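\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exmp}{Example}[section]
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fb}{f_{\mathrm{FB}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}
\title[CD-regularity for the KKT reformulation in bilevel optimization]
{CD-regularity for the Karush-Kuhn-Tucker reformulation in bilevel
optimization:\\ a correction and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The main theorem of Zemkoho and Zhou on the penalized Karush-Kuhn-Tucker
reformulation of a bilevel program asserts that the associated semismooth
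equation is CD-regular under a linear independence condition and a second
order condition. We show that the statement is false as printed. After
correcting one index set, in agreement with the authors' own example, we prove
that its conclusion holds if and only if certain lower-level constraint
gradients are linearly independent. The proof of regularity takes one
paragraph. It needs only locally Lipschitz derivatives, allows degenerate
indices, and also yields a corrected form of the full rank variant of the
theorem.
\end{abstract}
\maketitle

\section{Introduction}
This note concerns the optimistic bilevel program
\begin{equation}\label{P}\tag{P}
\min_{x,y}~F(x,y)\;\;\mbox{s.t.}\;\;G(x,y)\le 0,\;\;
y\in\arg\min_{y'}\{f(x,y')\mid g(x,y')\le 0\},
\end{equation}
in which $x\in\R^n$, $y\in\R^m$, and $G$ and $g$ have $p$ and $q$ components,
respectively. Replace the lower-level problem by its Karush-Kuhn-Tucker (KKT)
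conditions, with multiplier $-z\in\R^q$, and penalize complementarity with a
parameter $\lambda>0$. The result is
\begin{equation}\label{Pen}\tag{KKT$_\lambda$}
\begin{array}{rl}
\underset{x,y,z}\min & F(x,y)+\lambda z^\top g(x,y)\\
\mbox{s.t.} & G(x,y)\le 0,\;\; g(x,y)\le 0,\;\; z\le 0,\;\;
\nabla_2f(x,y)-\nabla_2g(x,y)^\top z=0,
\end{array}
\end{equation}
where $\nabla_2$ means differentiation in $y$. Zemkoho and Zhou \cite{ZZ} write
the stationarity conditions of \eqref{Pen} as a square nonsmooth equation
$\Phi(\zeta)=0$ and apply a semismooth Newton method to it. Their convergence
rates rest on \emph{CD-regularity}, that is, on the nonsingularity of every
matrix in Clarke's generalized Jacobian of $\Phi$ at the solution. Their main
theoretical result \cite[Theorem 4.3]{ZZ} is a criterion for this property, and
\cite[Theorem 4.4]{ZZ} is a variant aimed at linear lower-level problems. (All
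references to \cite{ZZ} are to the arXiv text.)

For a smooth nonlinear program, CD-regularity is known to follow from linear
independence of the active gradients and the strong second order sufficient
condition; see Fischer \cite{Fischer} and Qi and Jiang \cite{QiJiang}. The
papers \cite{FFK,IK} relate it to other notions of regularity. The analysis in
\cite{ZZ} parallels that of the value function reformulation in \cite{FZZ},
where linear independence is imposed at both levels. Related Newton methods
appear in \cite{KRZ} for linear lower-level problems and in \cite{HMW} for
programs with complementarity constraints. We know of no other proof, and no
correction, of \cite[Theorem 4.3]{ZZ}. We address three questions about it.

\medskip
\noindent\textbf{(Q1)} \emph{Is the theorem true as printed}? It is not, so no
proof of that exact statement can be given. Example \ref{ex1} refutes both
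Theorem 4.3 and Theorem 4.4 of \cite{ZZ} at the unique global solution of a
bilevel program with convex quadratic data. In addition, the subspace in the
second order condition is defined with one index set in \cite{ZZ} and computed
with another in \cite[Example 4.1]{ZZ}. Our counterexample applies to both
readings. We adopt the second, since Example \ref{ex2} shows that the first
fails for a further reason.

\medskip
\noindent\textbf{(Q2)} \emph{What is the least that must be added}? Under the
hypotheses of the theorem, read in this way, CD-regularity is \emph{equivalent}
to the linear independence of those gradients $\nabla_2g_j$ for which the
constraint $z_j\le0$ has a zero multiplier; see Corollary \ref{main}. The
corrected theorem therefore covers every case in which these hypotheses and the
conclusion both hold.

\medskip
\noindent\textbf{(Q3)} \emph{How simply can the corrected theorem be proved}?
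The argument in \cite{ZZ} uses a $7\times7$ block Jacobian, a table of nine
index cases, quotients of the Jacobian's coefficients, and a sum of squares. We
treat the three groups of inequalities as one and keep only the signs of the
coefficients. A single inequality then remains, after which each hypothesis
removes one block of unknowns; see Lemma \ref{jac} and Theorem \ref{suff}.

\medskip
The device of testing the linearized stationarity equation against the primal
direction is classical \cite{Fischer,QiJiang} and is also used in \cite{ZZ}.
For smooth data, once the missing condition has been identified, Theorem
\ref{suff} could be deduced from the result of \cite{Fischer,QiJiang}. We prove
it directly, using neither that result nor any result of \cite{ZZ}. To our
knowledge, the counterexamples and the exact form of the correction are new.

Section \ref{frame} fixes the framework, Section \ref{reg} answers (Q2) and
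(Q3), and Section \ref{examples} answers (Q1).

\section{Framework and qualification conditions}\label{frame}
For a locally Lipschitz map $\psi$, let $\partial_B\psi(\zeta)$ be the set of
limits of Jacobians of $\psi$ at points of differentiability tending to
$\zeta$. The map $\partial_B\psi$ has nonempty values, is locally bounded, and
has a closed graph. Clarke's generalized Jacobian $\partial\psi(\zeta)$ is the
convex hull of $\partial_B\psi(\zeta)$. We call $\psi$ \emph{CD-regular} (resp.
\emph{BD-regular}) at $\zeta$ if $\partial\psi(\zeta)$ (resp.
$\partial_B\psi(\zeta)$) contains only nonsingular matrices.

Throughout, $F$, $G$, $\nabla f$, and $\nabla g_1,\dots,\nabla g_q$ are assumed
to have locally Lipschitz derivatives. This is weaker than the SC$^1$
assumption of \cite[Theorem 4.3]{ZZ}, which also asks these derivatives to be
semismooth. We write $\nabla_{1,2}$ for differentiation in $(x,y)$. A vector
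$d\in\R^N$, $N:=n+m+q$, is split as $d=(d^1,d^2,d^3)=(d^{12},d^3)$ according to
$(x,y,z)$.

\subsection{The Newton equation}
Put $\omega:=(x,y,z)$ and collect the constraints of \eqref{Pen} in
\[
h(\omega):=\nabla_2f(x,y)-\nabla_2g(x,y)^\top z,\qquad
c(\omega):=\big(G(x,y),\,g(x,y),\,z\big).
\]
Their multipliers are $s\in\R^m$ and $\mu:=(u,v,w)\in\R^{p+2q}$. With
$\zeta:=(\omega,s,\mu)$ and the Fischer-Burmeister function
$\fb(a,b):=\sqrt{a^2+b^2}-a-b$, define
\begin{equation}\label{Phi}
\cL(\zeta):=F+\lambda z^\top g+s^\top h+\mu^\top c,\qquad
\Phi(\zeta):=\begin{bmatrix}\nabla\cL(\zeta)\\ h(\omega)\\
\big(\fb(-c_i(\omega),\mu_i)\big)_{i}\end{bmatrix},
\end{equation}
where $\nabla\cL$ is the gradient in $\omega$. These are the functions
$\cL_1^{\lambda_1}$ and $\Phi_1^{\lambda_1}$ of \cite[Section 4]{ZZ}.

From now on, $\bar\zeta=(\bar\omega,\bar s,\bar\mu)$ is a zero of $\Phi$, and
functions without an argument are evaluated there. In particular, $c\le0$,
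$\bar\mu\ge0$, and $\bar\mu_ic_i=0$ for all $i$. The zeros of $\Phi$ are the
stationary points of \cite[Section 3]{ZZ}, after the change of sign in $z$ and
$w$ made in \cite[Section 4]{ZZ}.

Let $\cH$ be the set of matrices formed by the first $N$ columns of the
elements of $\partial(\nabla\cL)(\bar\zeta)$. If $F,G$ are $\mathcal C^2$ and
$f,g$ are $\mathcal C^3$, then $\cH=\{\nabla^2\cL(\bar\zeta)\}$.

\begin{rem}
The Hessian $\nabla^2\cL(\bar\zeta)$ used in \cite{ZZ} need not exist for
SC$^1$ data, and $\cH$ is its usual substitute: it equals the generalized
Jacobian of $\nabla\cL(\cdot,\bar s,\bar\mu)$ at $\bar\omega$. Indeed, a
generalized Jacobian is unchanged if a null set of points is excluded from its
definition \cite{Warga}. For $(x,y)$ outside a null set, all the functions in
$\cL$ have second derivatives, and these are locally bounded. At such points,
$\nabla^2\cL(\omega,s,\mu)-\nabla^2\cL(\omega,\bar s,\bar\mu)\to0$ as
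$\zeta\to\bar\zeta$. The proofs below do not use this identification.
\end{rem}

\subsection{Qualification conditions}
As in \cite{ZZ}, let $I^1$ and $I^2$ index the active components of $G$ and
$g$, and set
\[
\begin{gathered}
\nu^1:=\{i\mid\bar u_i>0\},\qquad \nu^2:=\{j\mid\bar v_j>0\},\qquad
\nu^3:=\{j\mid\bar w_j>0\},\\
\eta^3:=\{j\mid\bar z_j<0\},\qquad \theta^3:=\{j\mid\bar z_j=\bar w_j=0\},\qquad
J:=\theta^3\cup\eta^3=\{j\mid\bar w_j=0\}.
\end{gathered}
\]
The two hypotheses of \cite[Theorem 4.3]{ZZ} are
\begin{gather}
\nabla G_i\;(i\in I^1),\;\;\nabla g_j\;(j\in I^2),\;\;
\nabla_{1,2}h_k\;(1\le k\le m)\;\mbox{ are linearly independent},
\label{A}\tag{A}\\
d^\top Hd>0\;\mbox{ for all }H\in\cH\mbox{ and all }d\in Q
\mbox{ with }d^{12}\neq0.\label{SOC}\tag{SOC}
\end{gather}
Here we take
\[
Q:=\{d\in\R^N\mid\nabla c_i^\top d=0\mbox{ whenever }\bar\mu_i>0\}
=T\times\{d^3\mid d^3_j=0,\;j\in\nu^3\},
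\]
where $T\subseteq\R^{n+m}$ is the orthogonal complement of the vectors
$\nabla G_i$ $(i\in\nu^1)$ and $\nabla g_j$ $(j\in\nu^2)$. This is the subspace
computed in \cite[Example 4.1]{ZZ}. The displayed definition in \cite{ZZ} has
$\eta^3$ in place of $\nu^3$, and we denote the resulting condition by
(SOC$_\eta$).

Two further conditions will be needed:
\begin{gather}
\nabla h_k\;(1\le k\le m),\;\;\nabla c_i\;(c_i=0)\;
\mbox{ are linearly independent in }\R^N,\label{LICQ}\tag{LICQ}\\
\nabla_2g_j\;(j\in J)\;\mbox{ are linearly independent in }\R^m.
\label{LI}\tag{LI}
\end{gather}
Condition \eqref{A} implies \eqref{LICQ}. In a vanishing combination of the
gradients in \eqref{LICQ}, the $(x,y)$-components and \eqref{A} force the
coefficients belonging to $h$, $G$, and $g$ to vanish, and the remaining
gradients are distinct coordinate vectors. Condition \eqref{LI} is the one
missing from \cite{ZZ}.

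\section{CD-regularity of the Newton equation}\label{reg}
\subsection{Sufficient conditions}
We first record what is needed about $\partial\Phi(\bar\zeta)$.

\begin{lem}[signs in the generalized Jacobian]\label{jac}
Every $W\in\partial\Phi(\bar\zeta)$ acts by
\begin{equation}\label{W}
W\begin{bmatrix}d\\ \sigma\\ \tau\end{bmatrix}
=\begin{bmatrix}Hd+\nabla h^\top\sigma+\nabla c^\top\tau\\ \nabla h\,d\\
\big(a_i\nabla c_i^\top d-b_i\tau_i\big)_i\end{bmatrix},
\end{equation}
where $H\in\cH$ and the numbers $a_i,b_i\ge0$ are not both zero. Moreover,
$a_i=0$ if $c_i<0$, and $b_i=0$ if $\bar\mu_i>0$.
\end{lem}
\begin{proof}
By definition, each group of rows of $W$ lies in the generalized Jacobian of
the corresponding components of $\Phi$. This gives the first two blocks, since
$\nabla\cL$ is affine in $(s,\mu)$ with continuous coefficients and $h$ is
$\mathcal C^1$. By the chain rule for a $\mathcal C^1$ inner map
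\cite[Theorem 2.3.10]{Clarke}, the $i$th remaining row has the stated form,
with $-(a_i,b_i)$ a subgradient of the convex function $\fb$ at
$(-c_i,\bar\mu_i)$. Thus $(a_i,b_i)=(1,1)-e$, where $e$ is a subgradient of the
Euclidean norm at that point. We have $\|e\|\le1$, with $e=(1,0)$ if $c_i<0$
and $e=(0,1)$ if $\bar\mu_i>0$.
\end{proof}

\begin{thm}[sufficient conditions for CD-regularity]\label{suff}
If \eqref{SOC}, \eqref{LI}, and \eqref{LICQ} hold, then $\Phi$ is CD-regular at
$\bar\zeta$.
\end{thm}
\begin{proof}
Suppose that \eqref{W} vanishes, and put $r:=\nabla c\,d$. The equations
$a_ir_i=b_i\tau_i$ show that $r_i$ and $\tau_i$ cannot have strictly opposite
signs, that $r_i=0$ if $\bar\mu_i>0$, and that $\tau_i=0$ if $c_i<0$. Hence
$d\in Q$. Multiplying the first block by $d^\top$ and using $\nabla h\,d=0$, we
get
\[
d^\top Hd=-r^\top\tau\le0.
\]
So $d^{12}=0$ by \eqref{SOC}. As $d^3$ is supported on $J$, the second block
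now reads $\sum_{j\in J}d^3_j\nabla_2g_j=0$, and $d^3=0$ by \eqref{LI}. The
first block becomes $\nabla h^\top\sigma+\nabla c^\top\tau=0$, with $\tau$
supported on the active constraints, and $(\sigma,\tau)=0$ by \eqref{LICQ}.
\end{proof}

\begin{rem}
The step at which we use \eqref{LI} is where the argument in \cite{ZZ} breaks
down. There, $d^3_j=0$ for $j\in\eta^3$ is taken from the displayed definition
of the subspace, but a kernel vector is only known to satisfy $d^3_j=0$ for
$j\in\nu^3$. That argument also divides by $a_i$ when $c_i=\bar\mu_i=0$,
although $a_i$ can then be zero.
\end{rem}

\subsection{Necessary conditions}
The next result shows that neither independence condition in Theorem
\ref{suff} can be weakened. Its first part is a standard fact about KKT
systems, included for completeness.

\begin{thm}[necessary conditions for BD-regularity]\label{nec}
Let $\Phi$ be BD-regular at $\bar\zeta$.
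\begin{itemize}
\item[(i)] Condition \eqref{LICQ} holds.
\item[(ii)] If \eqref{SOC} holds, then so does \eqref{LI}.
\end{itemize}
\end{thm}
\begin{proof}
In each part we move $\bar\zeta$ by an amount $t>0$, choose an element of
$\partial_B\Phi$ at the new point, and take a cluster point
$W\in\partial_B\Phi(\bar\zeta)$ as $t\downarrow0$.

For (i), add $t$ to every $\bar\mu_i$ with $c_i=0$. The corresponding
components of $\Phi$ are $\mathcal C^1$ near the new point, so these rows of
$W$ have $(a_i,b_i)=(1,0)$. The coefficients $(\sigma,\tau)$ of a vanishing
combination of the gradients in \eqref{LICQ} then satisfy
$W(0,\sigma,\tau)=0$, and hence are zero.

For (ii), subtract $t$ from every $\bar z_j$ with $j\in J$. Now the rows of $W$
belonging to the constraints $z_j\le0$, $j\in J$, have $(a_i,b_i)=(0,1)$. The
function $\cL$ is affine in $z$, with the $\mathcal C^1$ coefficient
$\lambda g-\nabla_2g\,s+w$. Every $H\in\cH$ therefore has the form
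\begin{equation}\label{H}
H=\begin{bmatrix}H_0&M^\top\\ M&0\end{bmatrix},\qquad
M:=\nabla_{1,2}\big(\lambda g-\nabla_2g\,\bar s\big).
\end{equation}
Take the matrix $H$ that belongs to $W$. By \eqref{SOC} and \eqref{H}, its
quadratic form is nonnegative on $Q$. If \eqref{LI} fails, there is a nonzero
$d=(0,0,d^3)\in Q$ with $\nabla h\,d=0$. For $e\in Q$ and $\kappa\in\R$,
\[
0\le(e+\kappa d)^\top H(e+\kappa d)=e^\top He+2\kappa\,e^\top Hd,
\]
so $Hd\perp Q$. By the definition of $Q$, this means that
$Hd+\nabla c^\top\tau=0$ for some $\tau$ supported on $\{i\mid\bar\mu_i>0\}$.
Then $b_i\tau_i=0$ for all $i$. Also $a_i\nabla c_i^\top d=0$ for all $i$,
because $\nabla c_i^\top d$ can be nonzero only for the constraints $z_j\le0$
with $j\in J$. Thus $W(d,0,\tau)=0$, a contradiction.
\end{proof}

Since \eqref{A} implies \eqref{LICQ} and
$\partial_B\Phi\subseteq\partial\Phi$, the two theorems give the corrected form
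of \cite[Theorem 4.3]{ZZ}.

\begin{cor}[exact criterion in the general case]\label{main}
Let $\lambda>0$ and $\Phi(\bar\zeta)=0$, and assume \eqref{A} and \eqref{SOC}.
Then the following statements are equivalent:
\begin{itemize}
\item[(i)] $\Phi$ is CD-regular at $\bar\zeta$;
\item[(ii)] $\Phi$ is BD-regular at $\bar\zeta$;
\item[(iii)] the vectors $\nabla_2g_j(\bar x,\bar y)$,
$j\in\theta^3\cup\eta^3$, are linearly independent.
\end{itemize}
\end{cor}

In \cite[Theorem 4.4]{ZZ}, the vectors $\nabla_{1,2}h_k$ are dropped from
\eqref{A}, and the vectors $\nabla_2g_j$, $j\in J$, are required to span
$\R^m$. That statement can be corrected as follows.

\begin{cor}[the full rank case]\label{rank}
Assume \eqref{SOC}, and let $\nabla G_i$ $(i\in I^1)$ and $\nabla g_j$
$(j\in I^2)$ form a linearly independent family. If $\theta^3=\emptyset$ and
the vectors $\nabla_2g_j$, $j\in\eta^3$, form a basis of $\R^m$, then $\Phi$ is
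CD-regular at $\bar\zeta$. The converse holds when $\nabla_{1,2}h=0$, in
particular when $f$ and $g$ are affine.
\end{cor}
\begin{proof}
Condition \eqref{LI} is clear. In a vanishing combination
$\nabla h^\top\sigma+\nabla c^\top\tau$ of active gradients, the
$z_j$-component with $j\in\eta^3$ is $-\nabla_2g_j^\top\sigma$. So $\sigma=0$,
and then $\tau=0$. Hence Theorem \ref{suff} applies.

Conversely, CD-regularity gives \eqref{LICQ} and \eqref{LI} by Theorem
\ref{nec}. If $\nabla_{1,2}h=0$ and $\sigma$ is orthogonal to all
$\nabla_2g_j$, $j\in\eta^3$, then $\nabla h^\top\sigma$ is a combination of the
gradients of the active constraints $z_j\le0$. So $\sigma=0$ by \eqref{LICQ},
and the vectors $\nabla_2g_j$, $j\in\eta^3$, span $\R^m$. By \eqref{LI}, they
form a basis and $\theta^3=\emptyset$.
\end{proof}

\begin{rem}
If $\bar w_j>0$ whenever $g_j<0$, then $J\subseteq I^2$. In that case
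\eqref{LI} follows from the usual lower-level constraint qualification that the
vectors $\nabla_2g_j$, $j\in I^2$, be linearly independent.
\end{rem}

\begin{rem}
Suppose that the rows of $M$ indexed by $\eta^3$ vanish on $T$. This happens,
for instance, if $\nabla_2g$ is constant and $\eta^3\subseteq\nu^2$. By
\eqref{H}, the value of $d^\top Hd$ on $T\times\R^q$ is then independent of
$d^3_j$, $j\in\eta^3$. So (SOC$_\eta$) implies \eqref{SOC}, and both
corollaries also hold with the subspace as printed in \cite{ZZ}.
\end{rem}

\section{Examples}\label{examples}
\begin{exmp}[the hypotheses hold in both readings, but CD-regularity fails]
\label{ex1}
Fix $\alpha\ge0$ and $\lambda>0$. Let $n=2$, $m=1$, and
\[
\begin{gathered}
F(x,y):=\tfrac12(x_1^2+x_2^2+y^2)+x_1+x_2-2y,\qquad G(x,y):=x_1-1,\\
f(x,y):=\tfrac12(y-2\alpha)^2,\qquad g(x,y):=(y-x_1,\;y-x_2)^\top.
\end{gathered}
\]
The origin is feasible for \eqref{P}. It is the unique global solution, because
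$F=\frac12\|(x,y)\|^2-g_1-g_2$. Here $h=y-2\alpha-z_1-z_2$, and $\Phi$ vanishes
at every point with
\begin{equation}\label{seg}
x=0,\quad y=s=u=0,\quad w=0,\quad z\le0,\quad z_1+z_2=-2\alpha,\quad
v=(1,1)^\top-\lambda z.
\end{equation}
Let $\bar\zeta$ be the point with $\bar z=(-\alpha,-\alpha)^\top$. Then
$I^1=\emptyset$ and $I^2=\nu^2=J=\{1,2\}$. The vectors in \eqref{A} are
$(-1,0,1)$, $(0,-1,1)$, and $(0,0,1)$, so \eqref{A} holds. For
$d^{12}\in T=\ker\nabla g$ and \emph{every} $d^3$,
\[
d^\top\nabla^2\cL(\bar\zeta)d
=\|d^{12}\|^2+2\lambda(d^3)^\top\nabla g\,d^{12}=\|d^{12}\|^2.
\]
Hence \eqref{SOC} and (SOC$_\eta$) both hold. As
$\nabla_2g_1=\nabla_2g_2=1$, the hypotheses of \cite[Theorem 4.4]{ZZ} hold as
well.

For $\alpha>0$, no pair $(c_i,\bar\mu_i)$ is zero, so $\Phi$ is smooth near
$\bar\zeta$. It vanishes on the segment \eqref{seg}, and its Jacobian at
$\bar\zeta$ is therefore singular. For $\alpha=0$, regularity fails by
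Corollary \ref{main}. In that case $\bar z=\bar w=0$, so the failure does not
depend on the sign convention in the stationarity conditions.
\end{exmp}

\begin{exmp}[with the printed subspace, adding \eqref{LI} is not enough]
\label{ex2}
Let $n=m=1$, $\lambda=1$, and
\[
F(x,y):=\tfrac18x^2+y^2+y-x,\quad G(x,y):=-x-1,\quad
f(x,y):=\tfrac12(y-1)^2,\quad g(x,y):=y-x.
\]
Then $h=y-1-z$, and for $\mu=0$ we have
$\nabla\cL=(\frac14x-1-z,\;2y+1+z+s,\;y-x-s)^\top$. So $\Phi$ vanishes at
\[
\zeta(t):=(4t,\;t,\;t-1,\;-3t,\;0,\;0,\;0),\qquad 0\le t<1.
\]
At $\bar\zeta:=\zeta(0)$, the vectors in \eqref{A} are $(-1,1)$ and $(0,1)$,
and $\nabla_2g=1$. Thus \eqref{A} and \eqref{LI} hold. Since $\eta^3=\{1\}$,
condition (SOC$_\eta$) tests only directions with $d^3=0$. On these the
quadratic form is $\frac14(d^1)^2+2(d^2)^2$, so (SOC$_\eta$) holds too. For
$0<t<1$ all inequalities are inactive, so $\Phi$ is smooth near $\zeta(t)$, and
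its Jacobian annihilates $\zeta'(t)\neq0$. Letting $t\downarrow0$ gives a
singular element of $\partial_B\Phi(\bar\zeta)$.
\end{exmp}

\begin{exmp}[the three examples of Zemkoho and Zhou]
In \cite[Example 4.1]{ZZ}, conditions \eqref{A} and \eqref{SOC} hold,
$J=\{1\}$, and $\nabla_2g_1=1$. Corollary \ref{main} confirms the CD-regularity
claimed there. In each of \cite[Examples 4.2 and 4.3]{ZZ}, condition
\eqref{LICQ} involves seven vectors in $\R^6$. By Theorem \ref{nec}(i), $\Phi$
is not BD-regular at either of those points.
\end{exmp}

Table \ref{tab} collects the outcomes.

\begin{table}[ht]
\centering
\begin{tabular}{l|l|l}
\hline
\textbf{Assumptions} & \textbf{CD-regularity} & \textbf{Reference}\\
\hline
\eqref{A}, \eqref{SOC}, and (SOC$_\eta$) & can fail & Example \ref{ex1}\\
\eqref{A}, (SOC$_\eta$), and \eqref{LI} & can fail & Example \ref{ex2}\\
\eqref{A} and \eqref{SOC} & equivalent to \eqref{LI} & Corollary \ref{main}\\
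\eqref{SOC} & equivalent to \eqref{LICQ} and \eqref{LI}
 & Theorems \ref{suff} and \ref{nec}\\
\hline
\end{tabular}
\medskip
\caption{Qualification conditions and CD-regularity of $\Phi$ at
$\bar\zeta$.}\label{tab}
\end{table}

\section{Conclusions}
The Lagrangian of \eqref{Pen} is affine in $z$, so the second order condition
of \cite{ZZ} cannot exclude kernel vectors whose primal part moves only the
lower-level multiplier. This is why Theorems 4.3 and 4.4 of that paper fail.
Condition \eqref{LI} excludes exactly these vectors. With it, and with the
subspace taken as in \cite[Example 4.1]{ZZ}, the general theorem follows from
the single inequality $d^\top Hd\le0$, and no weaker additional hypothesis
would suffice.

\end{document}
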